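# A randomized approximation scheme for acceptance and outage probabilities in CDMA networks of bounded width

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper presents a randomized algorithm for evaluating a Code Division Multiple Access (CDMA) network that admits a call exactly when a feasible power assignment exists. Without power limits this is a condition on a Perron-Frobenius eigenvalue, and it couples all cells. Suppose that the user classes can be split recursively so that the interference across each split has rank at most $w$. We approximate the normalizing constant of the stationary distribution, and the acceptance probability of any class, within a factor $1\pm\epsilon$ in time $s^{O(w+1)}$. Here $s$ is the sum of the input length, the total offered load and $1/\epsilon$. The feasibility condition is not relaxed. Outage probabilities as small as $2^{-s}$ are approximated in the same sense if all positive loads are at least $1/s$.

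The algorithm is polynomial for a highway with any number of cells and bounded interference range. It is quasi-polynomial for evenly spaced base stations with untruncated power-law path loss and service by the nearest station. It also approximately counts the 0-1 solutions of any system of knapsack constraints of bounded treewidth. Under the randomized Exponential Time Hypothesis, the exponent cannot be reduced to $o(w)$.

**Keywords:** CDMA, feasibility transmit power, loss network, approximate counting, knapsack, rank-width.

**AMS Subject Classifications:** 90B18, 68W20, 68W25, 90C27

## 1 Introduction

A cell of a CDMA network has no fixed number of channels. Whether one more call can be carried depends on the rates and positions of all calls in the network, since each call raises the power needed by the others. For dimensioning such a network one has to know how often an arriving call is accepted, and how often the offered traffic cannot be served. These are probabilities of sets of states that are defined by the existence of a power assignment.

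In [3], Boucherie, Bumb, Endrayanto and Woeginger express downlink feasibility for two cells on a highway through a Perron-Frobenius eigenvalue. They observe that the two cells interact through a single parameter, and derive an approximation scheme for allocating rates to a given set of users. For random traffic it is customary to replace the exact condition by linear conditions per cell [2, 10]. This leads to a loss network [16], and general loss networks are hard to evaluate even approximately [19].

A single linear condition with large coefficients already gives the problem of counting knapsack solutions. Approximation schemes are known for one constraint and for a fixed number of constraints [9, 11, 14, 20]. For many constraints, dynamic programming over a decomposition of small width takes pseudo-polynomial time; see [8] for the optimization problem. We know of no earlier polynomial counting scheme for an unbounded number of cells under the exact feasibility condition, or even for general banded systems of knapsack constraints.

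In this paper we give such a scheme for every network of bounded width. The width is the rank-width [21] of the interference matrix over the reals. The scheme is randomized, and its running time is polynomial in the total offered load. It allows arbitrary rates, path gains and power limits. Acceptance probabilities are obtained with relative error $\epsilon$, and hence blocking probabilities with additive error $\epsilon$.

We start from the single parameter of [3]: across a split of rank $w$, the two sides interact through $O(w)$ parameters. Rounding these parameters admits some infeasible states, but each of them can be repaired by removing $O(w)$ calls. This kind of repair is due to Dyer [9], and it costs a polynomial factor. Applied at every split, it would cost an exponential factor. We avoid this by using the rounded parameters only to decide which partial states to keep in a sample. The estimate stays unbiased, and each split adds only a small term to its relative variance.

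The sampling rule is the sensitivity sampling of [17]. Samples are propagated through a recursion in [1, 7, 18], and the second moment of a particle estimate is expanded in a similar way in [5]. Our contribution is the pair of lemmas on exchange and repair in Section 3, and the variance bound that they yield together.

The paper is organized as follows. Section 2 gives the model, and Section 3 studies power feasibility across a split. Section 4 presents the approximation scheme, and Section 5 adapts it to outage. Section 6 gives applications and lower bounds. Section 7 concludes.

## 2 Model

There are $L\ge2$ user classes, forming a set $U$. A *state* is a vector $n\in\mathbb Z_+^U$, where $n_u$ is the number of calls of class $u$. We write $|n|=\sum_u n_u$.

A *network* is given by the following data, with all finite numbers rational:

- a nonnegative $L\times L$ matrix $A$;
- noise terms $c_u>0$ and power limits $P_u\in(0,\infty]$;
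- a set $U_0\subseteq U$ of classes whose limits apply even when they have no calls;
- loads $\lambda_u\ge0$, with total $\Lambda=\sum_u\lambda_u$.

Let $q_u$ be the total power spent on class $u$. A call of class $u$ then needs power $p_u$, where $p=c+Aq$. The state $n$ is *feasible* if there is a $q\ge0$ with

$$
\begin{cases}
q_u\ge n_up_u & \text{for all } u,\\
p_u\le P_u & \text{if } n_u>0 \text{ or } u\in U_0 .
\end{cases}\tag{1}
$$

Removing calls preserves feasibility.

The downlink model of [3], with any number of base stations (BTSs), has this form. A class $u$ consists of a road segment, a rate $R_u$ and a serving BTS $k(u)$. Let $l_{u,j}$ be the path gain from BTS $j$, $W$ the chip rate, $\alpha$ the non-orthogonality factor, $N_0$ the noise and $\epsilon^*$ the required energy per bit to interference ratio. With $V_u=\epsilon^*R_u/(W+\alpha\epsilon^*R_u)$,

$$
c_u=\frac{V_uN_0}{l_{u,k(u)}},\qquad
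A_{uv}=\begin{cases}\alpha V_u&\text{if } k(v)=k(u),\\ V_u\,l_{u,k(v)}/l_{u,k(u)}&\text{otherwise.}\end{cases}\tag{2}
$$

A limit $\bar P_j$ on the total power of BTS $j$ is an extra class in $U_0$ with load $0$, noise term $1$ and limit $1+\bar P_j$. Its column of $A$ is zero, and its row is the indicator of the classes served by $j$.

The iteration

$$
q^0=0,\qquad q^{j+1}=\operatorname{diag}(n)(c+Aq^j)\tag{3}
$$

is nondecreasing and stays below every solution of (1). For feasible $n$ it therefore converges to the *least solution*, which satisfies $q_u=n_up_u$. Since $c>0$, the Perron-Frobenius eigenvalue of $\operatorname{diag}(n)A$ is then less than $1$. Hence the least solution solves a nonsingular linear system.

Calls arrive according to Poisson processes and have exponential holding times. The load $\lambda_u$ is the arrival rate times the mean holding time. A call is accepted if the resulting state is feasible. By reversibility (see [16]), a feasible state $n$ has stationary probability $\mu(n)/Z$, where

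$$
\mu(n)=\prod_u\frac{\lambda_u^{n_u}}{n_u!},\qquad Z=\sum_{n\text{ feasible}}\mu(n).
$$

The *acceptance probability* of class $u$ is $Z_u/Z$, where $Z_u$ is the sum of $\mu(n)$ over all $n$ for which $n+e_u$ is feasible. The *outage probability* is the probability that the state is infeasible when no call is ever refused. It equals $e^{-\Lambda}Y$, where $Y=\sum_{n\text{ infeasible}}\mu(n)$.

A *decomposition* is a rooted binary tree whose leaves are the classes. We identify a node with the set $S$ of classes below it, and write $\bar S=U\setminus S$. The *$\eta$-rank* of a matrix $B\ge0$ is the least rank of a real matrix $\hat B$ with $B\le\hat B\le(1+\eta)B$ entrywise.

A decomposition has *$\eta$-width* at most $w$ if, for every node $S$, both $A[S,\bar S]$ and $A[\bar S,S]$ have $\eta$-rank at most $w$. For $\eta=0$ we speak of the *width*. The $\eta$-width never exceeds the width.

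## 3 Transmit power feasibility across a split

In this section we show that the calls on one side of a split can be replaced by any other calls that pass the same test from a short list. The price is a slight weakening of the interference across the split.

Fix $\epsilon\in(0,1)$ and an integer $\beta\ge0$. The parameter $\beta$ is needed only for outage; elsewhere one can take $\beta=0$. Put

$$
K=\lceil2\Lambda\rceil+\beta+\lceil\log_2(8/\epsilon)\rceil,\qquad N=K+2L(L+1),\qquad
\eta=\frac1{10N},\qquad \kappa=(1+\eta)^4. \tag{4}
$$

Then $\kappa\le1+\frac1{2N}$, and so $1-\frac1{2N}\le\kappa^{-1}$.

We are given a decomposition of $\eta$-width at most $w\le L$, and we put $r=w+1$. Let $s$ be the sum of the input length, $\Lambda$, $1/\epsilon$ and $\beta$.

Number the nodes other than the root and the leaves as $S_1,\dots,S_h$, with children before parents. Note that $h\le L$. For a set $J$ of these nodes, define

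$$
A^J_{uv}=\kappa^{-d}A_{uv},
$$

where $d$ is the number of nodes in $J$ that contain exactly one of $u$ and $v$. Let $F_J$ be the set of states with at most $K$ calls that are feasible when $A$ is replaced by $A^J$.

We say that $J$ is *later than* $S=S_i$ if $J\subseteq\{S_{i+1},\dots,S_h\}$. Every node of such a $J$ contains $S$ or is disjoint from it. Therefore

$$
A^J[S,S]=A[S,S],\qquad A^J[S,\bar S]=A[S,\bar S]D,\qquad A^J[\bar S,S]=DA[\bar S,S],\tag{5}
$$

where $D$ is diagonal with entries in $[\kappa^{-L},1]$. Adding $S$ to $J$ divides the last two blocks by $\kappa$ and changes nothing else.

Consider the powers $p_u$ in the least solutions of all states with at most $N$ calls, for all matrices $A^J$. By Cramer's rule we can compute a number $\Pi$, with $\log\Pi=s^{O(1)}$, such that all these powers lie in $[\kappa^L/\Pi,\Pi]$.

A *signal* on a set of classes is a sum of at most $r$ vectors $g\,e_u$, where $u$ is in the set and $g$ is an integer power of $1+\eta$ in $[\eta/\Pi,\,2N\Pi]$. There are $s^{O(r)}$ signals.

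**Lemma 1** *Let $B\ge0$ have $\eta$-rank at most $w$. Let $v=v_1+\dots+v_k$ with $k\le N$, where $v_i$ is $g_i\ge0$ times a column of $B$.*

*a) There is a set $E$ of at most $r$ indices with $\sum_{i\in E}v_i\ge v/(2N)$.*

*b) If every nonzero $g_i$ lies in $[1/\Pi,\Pi]$, there is a signal $z$ with $v\le Bz\le\kappa v$.*

**Proof** We may assume that $k\ge1$ and that all $g_i$ are positive. Let $\hat v_i$ be the corresponding multiples of the columns of $\hat B$. They lie in a space of dimension at most $w$. Apply Carathéodory's theorem to their average. It gives a set $E$ of at most $r$ indices and numbers $\theta_i\in[0,N]$ with $\sum_i\hat v_i=\sum_{i\in E}\theta_i\hat v_i$. Hence

$$
\frac{v}{1+\eta}\le\sum_{i\in E}\theta_iv_i\le(1+\eta)v .
$$

The left inequality gives a).

For b), replace each $\theta_i$ by $\max\{\theta_i,\eta\}$, which increases the sum by at most $\eta v$. Round each number $(1+\eta)\theta_ig_i$ up to a power of $1+\eta$. These coefficients define a signal $z$ with $v\le Bz\le(1+\eta)^2(1+2\eta)v\le\kappa v$. ■

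We always apply Lemma 1 with one term for each call.

A *test* for the node $S$ is a triple $t=(k,y,z)$, where $0\le k\le K$, $y$ is a signal on $S$ and $z$ is a signal on $\bar S$. A partial state $\sigma\in\mathbb Z_+^S$ *passes* $t$ if $|\sigma|=k$ and there is a $q\in\mathbb R_+^S$ such that

- (1) holds for $\sigma$ on $S$, with $p=c_S+A[S,S]q+\kappa^{-1}A[S,\bar S]z$;
- $A[\bar S,S]q\le A[\bar S,S]y$.

Thus $z$ prescribes the interference that $S$ must tolerate, and $y$ the interference that it may cause. Each node has at most $T=s^{O(r)}$ tests, and passing a test is decided by linear programming. The tests do not depend on $J$.

**Lemma 2** (exchange) *Let $J$ be later than $S$, and let $(\sigma,\tau)\in F_J$, with $\sigma$ on $S$ and $\tau$ on $\bar S$. Then $\sigma$ passes a test $t$ such that $(\sigma',\tau)\in F_{J\cup\{S\}}$ for every $\sigma'$ that passes $t$.*

**Proof** Let $(q_S,q_{\bar S})$ be the least solution for $(\sigma,\tau)$ and $A^J$. Put $v=A[\bar S,S]q_S$ and $v'=A[S,\bar S]Dq_{\bar S}$. Lemma 1b) gives signals $y$ and $z$ with

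$$
v\le A[\bar S,S]y\le\kappa v,\qquad v'\le A[S,\bar S]z\le\kappa v' .
$$

By (5), the vector $q_S$ shows that $\sigma$ passes $t=(|\sigma|,y,z)$.

Let $\sigma'$ pass $t$ with the vector $q'$, and use the powers $(q',q_{\bar S})$ with the matrix $A^{J\cup\{S\}}$. The interference from $\bar S$ on $S$ is

$$
\kappa^{-1}v'\le\kappa^{-1}A[S,\bar S]z,
$$

so (1) holds on $S$. The interference from $S$ on $\bar S$ is

$$
\kappa^{-1}DA[\bar S,S]q'\le\kappa^{-1}DA[\bar S,S]y\le Dv .
$$

This is at most its former value, so (1) holds on $\bar S$. The number of calls is unchanged. ■

**Lemma 3** (repair) *Let $\Gamma=(1+\Lambda)^{2r}$. For every $J$ we have $\mu(F_J)\le\Gamma^{|J|}\mu(F_\emptyset)$.*

**Proof** Let $J$ be later than $S$, and let $n\in F_{J\cup\{S\}}$ have least solution $q$, with powers $p$ per call. Apply Lemma 1a) to $A[\bar S,S]q_S$ and to $A[S,\bar S]Dq_{\bar S}$, and remove the at most $2r$ calls that it selects. Call the new state $n'$, and put $q'_u=n'_up_u$.

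When $q$ is replaced by $q'$, both vectors above drop to at most $1-\frac1{2N}\le\kappa^{-1}$ times their former value. The interference within each side does not increase. Hence

$$
c+A^Jq'\le c+A^{J\cup\{S\}}q=p,
$$

and $n'\in F_J$.

We have $\mu(n'+e)\le\mu(n')\mu(e)$ for all states $n'$ and $e$. Moreover, $\sum_{|e|\le2r}\mu(e)=\sum_{j\le2r}\Lambda^j/j!\le\Gamma$. Therefore $\mu(F_{J\cup\{S\}})\le\Gamma\mu(F_J)$. The lemma follows by removing the nodes of a given set one at a time, the earliest first. ■

## 4 The approximation scheme

The design of the algorithm has three steps.

- We show that states with more than $K$ calls may be ignored.
- We build, from the leaves upwards, a short weighted list of partial states for each node.
- We bound the variance of the resulting estimate by Lemmas 2 and 3.

**Lemma 4** *Let $X$ be a set of states that is closed under removing calls. The states of $X$ with more than $K$ calls have total weight at most $\frac\epsilon8\,2^{-\beta}\mu(X)$.*

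**Proof** Let $x_k$ be the weight of the states of $X$ with $k$ calls. The identity $|n|\,\mu(n)=\sum_{u:\,n_u>0}\lambda_u\mu(n-e_u)$ gives $kx_k\le\Lambda x_{k-1}$. So $x_k\le x_{k-1}/2$ for $k>\lceil2\Lambda\rceil$. Now sum over $k>K$. ■

For an integer $M$, consider the following procedure. Entries of weight zero are omitted throughout.

- Give each leaf $u$ the list $0,1,\dots,K$, where $k$ has weight $\lambda_u^k/k!$.
- For $i=1,\dots,h$, form the list of $S_i$ as follows.
  1. Combine each entry of the list of one child with each entry of the list of the other. Give the combination $\sigma$ the product $\nu(\sigma)$ of the two weights.
  2. For each test $t$ of $S_i$, compute the total weight $\nu(t)$ of the combinations that pass $t$.
  3. Discard the combinations that pass no test. For the others put
  $$m(\sigma)=\min\{\nu(t):\sigma\text{ passes }t\},\qquad \pi(\sigma)=\min\{1,\,M\nu(\sigma)/m(\sigma)\}.$$
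  4. Keep each $\sigma$ independently with probability $\pi(\sigma)$, and give it weight $\nu(\sigma)/\pi(\sigma)$.
- Combine the lists of the two children of the root. Return the total weight $\hat Z$ of the combinations that lie in $F_\emptyset$.

The last step uses the true matrix $A$. The matrices $A^J$ appear only in the analysis.

The list of $S_i$ has expected length at most $MT$, because

$$
\sum_\sigma\frac{\nu(\sigma)}{m(\sigma)}\le\sum_{t:\,\nu(t)>0}\ \sum_{\sigma\text{ passes }t}\frac{\nu(\sigma)}{\nu(t)}\le T. \tag{6}
$$

**Lemma 5** *The estimate satisfies $\mathbb E\hat Z=\mu(F_\emptyset)$ and*

$$
\operatorname{Var}\hat Z\le\mu(F_\emptyset)\sum_{J\ne\emptyset}M^{-|J|}\mu(F_J).
$$

**Proof** After step $i$, the maximal nodes that have a list form a partition of $U$. The product of their lists is a random measure $\Phi_i$ on states. We have $\Phi_0(F_J)=\mu(F_J)$ for all $J$, and $\Phi_h(F_\emptyset)=\hat Z$.

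Let $J$ be later than $S=S_i$, and condition on the first $i-1$ steps. Write $\Phi_{i-1}=\nu\otimes\psi$, where $\psi$ is a measure on the partial states of $\bar S$. Step $i$ changes only the factor $\nu$. Put

$$
f_J(\sigma)=\psi\{\tau:(\sigma,\tau)\in F_J\}.
$$

By Lemma 2, every $\sigma$ with $f_J(\sigma)>0$ passes a test. So the conditional expectation of $\Phi_i(F_J)$ is $\Phi_{i-1}(F_J)$. For $J=\emptyset$ this proves the first claim.

The combinations are kept independently, and $\nu(\sigma)(1/\pi(\sigma)-1)\le m(\sigma)/M$. Hence the conditional covariance satisfies

$$
\operatorname{Cov}\big(\Phi_i(F_\emptyset),\Phi_i(F_J)\big)\le\frac1M\sum_\sigma\nu(\sigma)f_\emptyset(\sigma)\,m(\sigma)f_J(\sigma),\tag{7}
$$

where the sum is over the combinations that pass a test.

If $(\sigma,\tau)\in F_J$ and $t$ is the test given by Lemma 2, then

$$
m(\sigma)\le\nu(t)\le\nu\{\sigma':(\sigma',\tau)\in F_{J\cup\{S\}}\}.
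$$

Multiply by $\psi(\tau)$ and sum over these $\tau$. This gives

$$
m(\sigma)f_J(\sigma)\le\Phi_{i-1}(F_{J\cup\{S\}})
$$

for every $\sigma$. So (7) is at most $\Phi_{i-1}(F_\emptyset)\,\Phi_{i-1}(F_{J\cup\{S\}})/M$.

Let $Q_i(J)=\mathbb E[\Phi_i(F_\emptyset)\Phi_i(F_J)]$. We have shown that, for $J$ later than $S_i$,

$$
Q_i(J)\le Q_{i-1}(J)+\frac1M\,Q_{i-1}(J\cup\{S_i\}).
$$

For $i>1$ both sets on the right are later than $S_{i-1}$, so the inequality can be iterated. We obtain

$$
\mathbb E\hat Z^2=Q_h(\emptyset)\le\sum_JM^{-|J|}\mu(F_\emptyset)\mu(F_J).
$$

The term $J=\emptyset$ equals $(\mathbb E\hat Z)^2$. ■

We can now prove the main result.

**Theorem 6** *Let a network, a number $\epsilon\in(0,1)$ and a decomposition of $\eta$-width at most $w$ be given, with $\eta$ as in (4). A randomized algorithm with running time $s^{O(w+1)}$ computes $Z$, and the acceptance probability of any given class, within a factor $1\pm\epsilon$ with probability at least $3/4$.*

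**Proof** Take $M=\lceil2048\,L\Gamma/\epsilon^2\rceil$. By Lemmas 3 and 5,

$$
\frac{\operatorname{Var}\hat Z}{\mu(F_\emptyset)^2}\le\Big(1+\frac\Gamma M\Big)^h-1\le\frac{\epsilon^2}{1024}.
$$

By Chebyshev's inequality, $\hat Z$ is within a factor $1\pm\epsilon/8$ of $\mu(F_\emptyset)$ with probability at least $15/16$.

Stop the procedure if the list of some $S_i$ has more than $16LMT$ entries. By (6), this happens with probability at most $1/16$. Together with Lemma 4, we obtain $Z$ within a factor $1\pm\epsilon/4$ with probability at least $7/8$.

The procedure solves $s^{O(r)}$ linear programs of polynomial size. A new weight equals $\max\{\nu(\sigma),m(\sigma)/M\}$. So the product of $M$ and the common denominators of the two children is a common denominator for their parent, and all numbers have polynomial length.

It remains to estimate $Z_u$. If $A_{uu}\ge1$, then $Z_u=0$. Otherwise we eliminate the extra call of class $u$. The equation $p=c+A(q+p_ue_u)$ is equivalent to $p=c'+A'q$, where

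$$
A'=A+\frac{A_{\cdot u}A_{u\cdot}}{1-A_{uu}},\qquad c'=c+\frac{c_uA_{\cdot u}}{1-A_{uu}} .
$$

Comparing least solutions shows that $n+e_u$ is feasible exactly when $n$ is feasible for $A'$, $c'$ and $U_0\cup\{u\}$. So $Z_u$ is the normalizing constant of this network. Since $A'-A$ is nonnegative and has rank at most one, the $\eta$-width is at most $w+1$. We estimate $Z_u$ as above and divide by the estimate of $Z$. ■

**Remark 7** *For fixed $w$ and networks of width at most $w$, the decomposition need not be supplied. The function $S\mapsto\operatorname{rank}A[S,\bar S]+\operatorname{rank}A[\bar S,S]$ is integer-valued, symmetric and submodular, and vanishes on the empty set. For such a function and a fixed bound, a tree on whose nodes the function obeys the bound can be found in polynomial time if one exists [22]. Using the bound $2w$ gives a decomposition of width at most $2w$.*

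## 5 The outage probability

A small outage probability cannot be recovered from an approximation of $Z$. However, the same procedure can be applied to the infeasible states. The repair then adds calls instead of removing them. Let $\lambda_*$ be the minimum of $1$ and the positive loads.

**Theorem 8** *Under the assumptions of Theorem 6, the outage probability $\omega$ can be computed with error at most $\epsilon\max\{\omega,2^{-\beta}\}$, with probability at least $3/4$, in time $(s/\lambda_*)^{O(w+1)}$.*

**Proof** Replace each infinite limit by $\Pi$. This does not affect the feasibility of states with at most $N$ calls.

*Certificates.* Call $q\ge0$ a *certificate* for $n$ if $p=c+Aq$ satisfies

- $q_u\le n_up_u$ for all $u$;
- $p_u>P_u$ for some $u$ with $n_u>0$ or $u\in U_0$.

If $n$ is feasible, then $(I-\operatorname{diag}(n)A)^{-1}\ge0$. The first condition then puts $q$ below the least solution, so there is no certificate. If $n$ is infeasible, some iterate of (3) violates a limit, since otherwise the iterates would converge to a solution of (1). The first such iterate is a certificate. It is zero, or its powers per call $q_u/n_u$ lie in $[c_u,P_u]$. These statements hold for every nonnegative matrix.

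Now redefine $A^J_{uv}=\kappa^{d}A_{uv}$, and let $F_J$ be the set of states with at most $K$ calls that are infeasible for $A^J$. Then (5) holds with the entries of $D$ in $[1,\kappa^L]$. In the definition of signals, enlarge $\Pi$ so that $[1/\Pi,\Pi]$ contains every $c_u$ and every $\kappa^LP_u$.

*Exchange.* A test is now a tuple $(k,y,z,b)$ with $b\in\{0,1\}$. A partial state $\sigma$ passes it if $|\sigma|=k$ and there is a $q\ge0$ such that, with $p=c_S+A[S,S]q+A[S,\bar S]z$,

- $q_u\le\sigma_up_u$ for all $u\in S$;
- $A[\bar S,S]q\ge\kappa^{-1}A[\bar S,S]y$;
- if $b=1$, then $p_u>P_u$ for some $u\in S$ with $\sigma_u>0$ or $u\in U_0$.

This is decided by at most $L$ linear programs.

Let $J$ be later than $S$, and let $(\sigma,\tau)\in F_J$. Take the certificate $(q_S,q_{\bar S})$ given by (3), and choose $v,v',y,z$ as in Lemma 2. Put $b=1$ exactly when the certificate violates a limit in $S$. Then $\sigma$ passes $(|\sigma|,y,z,b)$.

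Suppose that $\sigma'$ passes this test with $q'$, and use $(q',q_{\bar S})$ with $A^{J\cup\{S\}}$. Then $S$ receives interference $\kappa v'\ge A[S,\bar S]z$, and $\bar S$ receives $\kappa DA[\bar S,S]q'\ge Dv$. So $(q',q_{\bar S})$ is a certificate for $(\sigma',\tau)$, with a violated limit in $S$ if $b=1$ and in $\bar S$ if $b=0$. Hence Lemma 2 holds for the new sets and tests. So does Lemma 5, whose proof uses no other property of the tests.

*Repair.* Let $J$ be later than $S$. Let $n$ have at most $N$ calls and a certificate $q$ for $A^{J\cup\{S\}}$. Select at most $2r$ calls as in Lemma 3, and duplicate each of them with the same power. This gives a state $n'$ and a vector $q'$. Both interference vectors across the split grow by a factor of at least $1+\frac1{2N}\ge\kappa$. So $A^Jq'\ge A^{J\cup\{S\}}q$, and $q'$ is a certificate for $n'$ and $A^J$.

By repeating this step, every state of any $F_J$ becomes infeasible for $A$ after at most $2r|J|$ duplications. The number of calls stays at most $K+2rL\le N$. Each duplication multiplies a positive weight by at least $\lambda_*/N$, and each resulting state arises from at most $(L+1)^{2r|J|}$ states. Therefore

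$$
\mu(F_J)\le\Gamma^{|J|}\,Y,\qquad\text{where now }\ \Gamma=\big((L+1)N/\lambda_*\big)^{2r}.
$$

Choose $M$ and stop the procedure as in Theorem 6. With probability at least $7/8$, we obtain $\mu(F_\emptyset)$ with error at most $\epsilon Y/8$. Lemma 4, applied to the set of all states, gives $0\le Y-\mu(F_\emptyset)\le\frac\epsilon82^{-\beta}e^{\Lambda}$. It remains to multiply by $e^{-\Lambda}$, computed within a factor $1\pm\epsilon/8$. ■

## 6 Applications and lower bounds

In a downlink network (2), let $H(u)$ be the set of BTSs with positive path gain to class $u$. For the class that represents the limit of BTS $j$, let $H(u)=\{j\}$. The *interference graph* joins two BTSs if both lie in some $H(u)$. If each $H(u)$ lies among $d$ consecutive BTSs, its treewidth is less than $d$ on a highway and less than $2d$ on a ring road.

**Corollary 9** *For downlink networks, with or without power limits, whose interference graph has treewidth at most a constant $t$, Theorems 6 and 8 apply with $w=t+1$. The number of cells is arbitrary.*

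**Proof** Compute a tree decomposition with bags of size at most $t+1$ [4]. By copying bags, make it a rooted binary tree in which each class $u$ has its own leaf, with a bag containing $H(u)$. This induces a decomposition of $U$.

Let $u$ and $v$ lie on opposite sides of a node. If $A_{uv}\ne0$, then $k(v)\in H(u)\cap H(v)$, so $k(v)$ is in the bag of that node. A nonzero column of $A$ depends only on $k(v)$. So each of the two blocks has at most $t+1$ distinct nonzero columns. ■

Next we consider the power-law path loss of [3], under which every BTS interferes with every user. Let the BTSs lie at points $b_1<\dots<b_m$ of a line, and let

$$
\Delta=\frac{b_m-b_1}{\min_j(b_{j+1}-b_j)}.
$$

Class $u$ lies at a point $\xi_u$ different from the $b_j$, and is served by a nearest BTS. The rational gains $l_{u,j}$ agree with $|\xi_u-b_j|^{-\gamma}$ up to a factor $1\pm\eta/8$, for a fixed $\gamma>0$. For integer $\gamma$ and rational positions they can be exact.

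**Corollary 10** *For such a highway, with or without power limits, Theorems 6 and 8 apply with $w=O(\log(2\Delta)\log s)$. In particular, for evenly spaced BTSs the running time in Theorem 6 is $s^{O(\log^2s)}$.*

**Proof** Order the classes by their BTS, and take the decomposition whose inner nodes are the initial segments. Let $S$ end with a class of BTS $k$. We treat $A[S,\bar S]$; the other block is handled in the same way. The columns that belong to BTS $k$ have rank at most one. In the remaining columns, the rows that represent limits are zero.

For $k<m$ put $o=(b_k+b_{k+1})/2$. For a user class $u\in S$ and a BTS $j>k$, the distance is $x+y$, where $x=o-\xi_u\ge0$ and $y=b_j-o>0$. Divide these BTSs into $O(\log 2\Delta)$ groups of the form $y\in[a,2a)$. In such a group,

$$
(x+y)^{-\gamma}=\sum_{i\ge0}\binom{\gamma+i-1}{i}\frac{(2a-y)^i}{(x+2a)^{\gamma+i}} .
$$

Each term is a nonnegative matrix of rank at most one, and $(2a-y)/(x+2a)\le1/2$. So $O(\log(1/\eta))$ terms give relative error at most $\eta/8$. Multiply the truncated series by $(1+\eta/8)/(1-\eta/8)$ and by the row factors in (2). The result lies between the corresponding part of $A$ and $1+\eta$ times that part. Finally, add the ranks of the groups. ■

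The model also contains ordinary packing constraints. The *incidence graph* of a matrix $B$ joins row $i$ to column $v$ if $B_{iv}\ne0$.

**Corollary 11** *Let $B\ge0$ and $b\ge0$ be rational and written in binary, and let the incidence graph of $B$ have treewidth at most a constant $t$. Then the number of $x\in\{0,1\}^k$ with $Bx\le b$ has a fully polynomial randomized approximation scheme.*

**Proof** For each variable $v$ take a class with $\lambda_v=1$, $c_v=A_{vv}=1/2$ and no limit. One call of this class needs power $1$, and two calls are infeasible. For each row $i$ take a class in $U_0$ with $\lambda_i=0$, $c_i=1$, $P_i=1+b_i$ and $A_{iv}=B_{iv}$. All other entries of $A$ are zero. Then $Z$ is the number of solutions, and $\Lambda=k$.

Build a decomposition from a tree decomposition of the incidence graph, as in Corollary 9. Each nonzero entry across a node lies in a row or column that belongs to its bag. So the width is at most $t+1$. ■

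Taking $c_v=1$, $A_{vv}=0$ and arbitrary loads gives the loss networks of [16], with capacities in binary.

Some restriction such as bounded width is necessary. If $2A-I$ is the adjacency matrix of a graph and there are no limits, the feasible states are the independent sets. For a large constant load, $Z$ then has no fully polynomial randomized approximation scheme unless NP = RP, even on planar graphs of degree at most four [13]. The next theorem shows that three features of Theorem 6 cannot be improved either.

**Theorem 12**

*a) Under the randomized Exponential Time Hypothesis, no algorithm approximates $Z$ within a factor $2$ in time $f(w)s^{o(w)}$, for any computable $f$, given a decomposition of width at most $w$.*

*b) If the loads may be exponential in the input length, approximating $Z$ within a factor $2$ is NP-hard for width two.*

*c) For width one, it is NP-hard to decide whether the blocking probability $1-Z_u/Z$ of a given class, possibly of load zero, is positive.*

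**Proof** a) Under the hypothesis, a clique of size $k$ in a graph with vertices $1,\dots,g$ cannot be detected in time $f(k)g^{o(k)}$ [6]. Given such a graph, we form $G=k+\binom k2$ groups of classes.

- Group $i$ has a class for each vertex $x$. This class assigns the value $x$ to the index $i$.
- Group $(i,j)$, with $i<j$, has a class for each ordered pair $(x,y)$ of adjacent vertices. This class assigns $x$ to $i$ and $y$ to $j$.

Let $A_{uv}$ be the sum of the squared differences of the values of $u$ and $v$, over their common indices. Put $c_u=1$, $P_u=\infty$ and $\lambda_u=L+2$.

The matrix is symmetric and integral, with zero diagonal. So a state is feasible exactly when the classes present agree on all common indices. Such a set of classes has at most one member in each group. It can meet all groups exactly when there is a clique of size $k$. Let $a=e^{L+2}-1>4\cdot2^L$. Then $Z\ge a^G$ if there is a clique, and $Z\le2^La^{G-1}<a^G/4$ otherwise.

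List the classes group by group, and take the decomposition into initial segments. The rows of group $i$ are quadratic polynomials in $x$, so they have rank at most three. The same holds for its columns. All other nonzero entries across a node lie within a single group $(i,j)$, and have rank at most six. So the width is at most $6k+6$.

b) Given positive integers $a_v$ and integers $k$ and $b$, it is NP-hard to decide whether exactly $k$ of the $a_v$ have sum $b$ [12]. Let $a=\max_v a_v$, and assume $0\le b\le ka$. Encode the constraints

$$
\sum_v a_vx_v\le b,\qquad\sum_v(a-a_v)x_v\le ka-b
$$

as in Corollary 11, but give the variables load $\lambda=2^{L+3}$. A solution has at most $k$ ones, and the solutions with $k$ ones are exactly the required subsets. So $Z\ge\lambda^k$ if such a subset exists, and $Z\le2^L\lambda^{k-1}=\lambda^k/8$ otherwise.

c) Encode the single constraint $x_0+\sum_v a_vx_v\le b$ in the same way, with $\lambda_0=0$. Class $0$ is blocked with positive probability exactly when some subset of the $a_v$ has sum $b$. ■

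## 7 Summary and Further Research

We have given a randomized approximation scheme for the normalizing constant and the acceptance probabilities of power-controlled networks of bounded width, under the exact feasibility condition. Its running time is polynomial in the input length, the total load and $1/\epsilon$. Under the randomized Exponential Time Hypothesis, the exponent has the optimal order in the width. The same method approximates exponentially small outage probabilities when the positive loads are not too small. It covers highways and ring roads with any number of cells and bounded interference range, as well as systems of knapsack constraints of bounded treewidth.

For a highway with untruncated power-law path loss we have obtained only quasi-polynomial time, and it is open whether polynomial time is possible. Other open problems are to find a deterministic scheme, and to treat users who move during a call, for whom the product form generally fails.

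## References

[1] M. Arenas, L. A. Croquevielle, R. Jayaram and C. Riveros, #NFA admits an FPRAS: efficient enumeration, counting, and uniform generation for logspace classes, *Journal of the ACM*, 68(6), 2021.

[2] B. Błaszczyszyn and M. K. Karray, Quality of service in wireless cellular networks subject to log-normal shadowing, arXiv:1304.0863, 2013.

[3] R. J. Boucherie, A. F. Bumb, A. I. Endrayanto and G. J. Woeginger, A combinatorial approximation algorithm for CDMA downlink rate allocation, Memorandum 1724, University of Twente, 2004.

[4] H. L. Bodlaender, A linear-time algorithm for finding tree-decompositions of small treewidth, *SIAM Journal on Computing*, 25, pp. 1305-1317, 1996.

[5] F. Cérou, P. Del Moral and A. Guyader, A nonasymptotic theorem for unnormalized Feynman-Kac particle models, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 47, pp. 629-649, 2011.

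[6] J. Chen, X. Huang, I. A. Kanj and G. Xia, Strong computational lower bounds via parameterized complexity, *Journal of Computer and System Sciences*, 72, pp. 1346-1367, 2006.

[7] P. C. Chen, Heuristic sampling: a method for predicting the performance of tree searching programs, *SIAM Journal on Computing*, 21, pp. 295-315, 1992.

[8] W. H. Cunningham and J. Geelen, On integer programming and the branch-width of the constraint matrix, in *Proceedings of IPCO*, pp. 158-166, 2007.

[9] M. Dyer, Approximate counting by dynamic programming, in *Proceedings of ACM STOC*, pp. 693-699, 2003.

[10] J. S. Evans and D. Everitt, Effective bandwidth-based admission control for multiservice CDMA cellular networks, *IEEE Transactions on Vehicular Technology*, 48, pp. 36-46, 1999.

[11] P. Gawrychowski, L. Markin and O. Weimann, A faster FPTAS for #Knapsack, arXiv:1802.05791, 2018.

[12] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

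[13] L. A. Goldberg, M. Jerrum and C. McQuillan, Approximating the partition function of planar two-spin systems, *Journal of Computer and System Sciences*, 81, pp. 330-358, 2015.

[14] P. Gopalan, A. Klivans and R. Meka, Polynomial-time approximation schemes for knapsack and related counting problems using branching programs, arXiv:1008.3187, 2010.

[15] R. Impagliazzo and R. Paturi, On the complexity of k-SAT, *Journal of Computer and System Sciences*, 62, pp. 367-375, 2001.

[16] F. P. Kelly, Loss networks, *Annals of Applied Probability*, 1, pp. 319-378, 1991.

[17] M. Langberg and L. J. Schulman, Universal ε-approximators for integrals, in *Proceedings of ACM-SIAM SODA*, pp. 598-607, 2010.

[18] F. Lindsten, A. M. Johansen, C. A. Naesseth, B. Kirkpatrick, T. B. Schön, J. A. D. Aston and A. Bouchard-Côté, Divide-and-conquer with sequential Monte Carlo, *Journal of Computational and Graphical Statistics*, 26, pp. 445-458, 2017.

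[19] G. Louth, M. Mitzenmacher and F. Kelly, Computational complexity of loss networks, *Theoretical Computer Science*, 125, pp. 45-59, 1994.

[20] B. Morris and A. Sinclair, Random walks on truncated cubes and sampling 0-1 knapsack solutions, *SIAM Journal on Computing*, 34, pp. 195-226, 2004.

[21] S. Oum and P. Seymour, Approximating clique-width and branch-width, *Journal of Combinatorial Theory, Series B*, 96, pp. 514-528, 2006.

[22] S. Oum and P. Seymour, Testing branch-width, *Journal of Combinatorial Theory, Series B*, 97, pp. 385-393, 2007.
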